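# Splitting Processes and $A_n$: a Short Proof by Pólya's Urn

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Hill proved that a nested splitting process, built from finitely additive adherent masses, satisfies the predictive assumption $A_n$ when its base distribution is diffuse at infinity. He also proved that it has no ties and has exchangeable distribution functions when the base distribution has neither positive nor adherent mass at finite points. A short, self-contained proof of both statements is given. The main step is that, when the line is cut at finitely many fixed points, the pieces visited by the process are draws from a Pólya urn. For the second statement the proof needs only that the base distribution give mass 0 to each point. Under this condition it also yields the joint distribution functions in closed form.

*Keywords*: ADHERENT MASS; EXCHANGEABILITY; FINITE ADDITIVITY; PÓLYA URN; PREDICTION

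## 1. INTRODUCTION

The assumption $A_n$ of Hill (1968, 1988) describes how to predict a future observation when almost nothing is known about the population being sampled. Write $x_{(1)}<\dots<x_{(n)}$ for the ordered values of observations $X_1,\dots,X_n$, and put $x_{(0)}=-\infty$ and $x_{(n+1)}=+\infty$. In the form used by Hill (1993), $A_n$ has three parts.

(a) The observations are exchangeable, in the following sense: for $k\leqslant n$ and real $s_1,\dots,s_k$, the probability $\Pr\{X_{j_1}\leqslant s_1,\dots,X_{j_k}\leqslant s_k\}$ is the same for every choice of distinct indices $j_1,\dots,j_k$.

(b) With probability 1 no two observations are equal.

(c) Conditionally on the data, $X_{n+1}$ has probability $1/(n+1)$ of lying in each of the gaps $I_i=(x_{(i)},x_{(i+1)})$, $i=0,\dots,n$.

The idea goes back to the fiducial arguments of Fisher (1939) and Dempster (1963). Hill (1968) showed that it is incompatible with countable additivity, and Lane and Sudderth (1978) showed that finitely additive models for it exist. Hill (1993) then gave an explicit model, the nested splitting process. Recently Bissiri *et al.* (2026) have studied a countably additive model on the unit interval which keeps the equal gap probabilities and is asymptotically exchangeable.

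Our purpose is to simplify the proof of theorem 1 of Hill (1993). The only earlier proof known to us is Hill's, and its substantial part is (a). He finds the bivariate distribution function by finitely additive integration, and then states a recursion that expresses the $(k+1)$-dimensional function through $k+1$ values of the $k$-dimensional one. The recursion treats the last argument differently from the others, and the symmetry of its solution is left for the reader to verify. We replace all of this by a single product, whose symmetry is evident. The only rule of probability needed, apart from finite additivity, is the multiplication rule for a constant conditional probability.

The ingredients are not new. The product is the urn formula of Eggenberger and Pólya (1923), and passing to a finite partition to obtain an urn is the device of Blackwell and MacQueen (1973). The predictive probability of an interval appears in Hill (1993), equation (2), where it is introduced after the theorem for a comparison with the Dirichlet process. Our arguments for (b) and (c) are condensed forms of his. Berti *et al.* (2023) study predictive rules of the same shape with countably additive kernels, and use the fact that their kernels act as point masses on a smaller σ-field; their results do not cover adherent masses. Polson and Zantedeschi (2026) associate $A_n$ for binary data with the beta$(\frac12,\frac12)$ predictive rule, which is the urn below for one cut and a diffuse base distribution. What we add is the observation that the urn applies exactly to the splitting process, because its observations miss the cuts, and that this is enough to prove (a).

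Section 2 contains the definitions, the proof and some remarks on the scope of the theorem. Section 3 carries the argument to higher dimensions.

## 2. SPLITTING PROCESSES

The construction rests on the adherent mass of de Finetti (1974): a finitely additive distribution can put all its mass in every neighbourhood of a point and none on the point itself. Throughout, a distribution is a finitely additive probability defined on all subsets of the line.

*Definition 1.* A distribution $a_x$ *splits from* $x$ if, for every $\epsilon>0$, it gives mass $\frac12$ to each of $(x-\epsilon,x)$ and $(x,x+\epsilon)$.

Hill's symmetrical distributions, with all their mass purely adherent to $x$, are of this kind. Such a distribution gives mass 0 to every point, and for any open interval $B$, bounded or not,

$$
a_x(B)=\begin{cases}1 & \text{if } x\in B,\\ \tfrac12 & \text{if } x \text{ is an end point of } B,\\ 0&\text{otherwise.}\end{cases}\tag{1}
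$$

*Definition 2.* A distribution $\pi$ is *diffuse at* $\infty$ if it gives mass $\frac12$ to each of $(-\infty,s)$ and $(s,\infty)$ for every real $s$. Equivalently, it has adherent mass $\frac12$ at each of $-\infty$ and $+\infty$. Every bounded set then has mass 0.

*Definition 3.* A *nested splitting process* with base distribution $\pi$ is a sequence in which $X_1$ has distribution $\pi$ and

$$
\Pr\{X_{k+1}\in B\mid x_1,\dots,x_k\}=\frac{\pi(B)+a_{x_1}(B)+\dots+a_{x_k}(B)}{k+1},\tag{2}
$$

where $a_{x_i}$ splits from $x_i$. The choice of the $a_{x_i}$ may depend on the whole past. Joint distributions are strategic: the probability of an event determined by $X_1,\dots,X_{k+1}$ is the expectation of its conditional probability given $X_1,\dots,X_k$.

The proof uses the strategic property only in its most elementary form. If $D$ is determined by $X_1,\dots,X_k$, and an event $E$ determined by $X_1,\dots,X_{k+1}$ has the same conditional probability $c$ for every past in $D$, then

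$$
\Pr(D\cap E)=c\Pr(D).\tag{3}
$$

We apply equation (2) also to pasts with repeated values. These turn out to have probability 0, so any other convention gives the same joint distributions.

*Theorem 1.* Consider a nested splitting process whose base distribution $\pi$ gives mass 0 to each point. Then (a) and (b) hold for every $n$. If $\pi$ is diffuse at $\infty$, then (c) holds as well, so that $A_n$ holds exactly for every $n$.

*Proof.* None of the distributions in equation (2) puts mass on a point, so every finite set has conditional probability 0, whatever the past. By rule (3), each observation has probability 0 of equalling one of its predecessors, which proves (b). It likewise has probability 0 of equalling any number fixed in advance.

For (a), remove the given numbers $s_1,\dots,s_k$ from the line, and call the remaining open intervals *cells*. We have just seen that, with probability 1, each of $X_1,\dots,X_n$ lies in a cell. A point of a cell is not an end point of any cell. Hence, if the first $r$ observations lie in cells and $m$ of them lie in the cell $B$, equations (1) and (2) give the next observation probability

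$$
\frac{\pi(B)+m}{r+1}
$$

of falling in $B$. This depends only on which cells have been visited and how often, so rule (3) applies at every step. For any list of cells $B_1,\dots,B_n$, multiplying and collecting the factors that belong to each cell gives

$$
\Pr\{X_1\in B_1,\dots,X_n\in B_n\}=\frac1{n!}\prod_{\text{cells }B}\ \prod_{m=0}^{n_B-1}\{\pi(B)+m\},\tag{4}
$$

where $n_B$ is the number of times that $B$ occurs in the list, and empty products are 1. The right-hand side does not depend on the order of the list. There are only finitely many lists, so the cells occupied by $X_{j_1},\dots,X_{j_k}$ have the same joint distribution for all choices of distinct indices. These cells determine whether $X_{j_1}\leqslant s_1,\dots,X_{j_k}\leqslant s_k$, and (a) follows.

For (c), let $\pi$ be diffuse at $\infty$. A gap $I_i$ has two ends and contains no observation. Each end contributes $\frac12$ to the numerator of equation (2): a finite end through the observation located there, and an infinite end through $\pi$. Nothing else contributes, so the numerator is 1 and the probability is $1/(n+1)$. $\square$

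Theorem 1 contains Hill's theorem, since a distribution that is diffuse at $\infty$ gives mass 0 to each point. His further assumption that $\pi$ has no adherent mass at finite points was not needed. The same reasoning also solves his recursion. Write $G(s)$ for the mass that $\pi$ gives to $(-\infty,s]$.

*Corollary 1.* If $\pi$ gives mass 0 to each point, and $s_{(1)}\leqslant\dots\leqslant s_{(n)}$ are the real numbers $s_1,\dots,s_n$ in increasing order, then

$$
\Pr\{X_1\leqslant s_1,\dots,X_n\leqslant s_n\}=\prod_{i=1}^n\frac{G(s_{(i)})+i-1}{i}.
$$

*Proof.* By (a) we may suppose that $s_1\leqslant\dots\leqslant s_n$. Since each event $X_i=s_i$ has probability 0, we may also replace $X_i\leqslant s_i$ by $X_i<s_i$. If the first $i-1$ of these inequalities hold, then all the first $i-1$ observations lie in $(-\infty,s_i)$. By equations (1) and (2), the $i$th inequality then has conditional probability $\{G(s_i)+i-1\}/i$. Now apply rule (3). $\square$

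In the diffuse case $G=\frac12$, and we recover Hill's constants $\frac12,\frac38,\dots$ in the form $\binom{2n}{n}/4^n$.

The hypothesis on $\pi$ is necessary for (a) when $n\geqslant2$. If $\pi$ has mass $\alpha>0$ at $s$, then $\Pr\{X_1\leqslant s\}=G(s)$, whereas conditioning on whether $X_1$ is below, at or above $s$ gives

$$
\Pr\{X_2\leqslant s\}=\tfrac12G(s)+\tfrac12\{G(s)-\alpha+\tfrac12\alpha\}=G(s)-\tfrac14\alpha .
$$

Hill points out that, without countable additivity, (a) is weaker than invariance of the whole joint distribution under permutations. The theorem would be false with the stronger meaning. For diffuse $\pi$, equation (2) and rule (3) give

$$
\Pr\{|X_2|>|X_1|+1\}=\tfrac12,\qquad \Pr\{|X_1|>|X_2|+1\}=0 .
$$

## 3. HIGHER DIMENSIONS AND CONCLUSIONS

Hill (1993), section 3, proposes splitting processes in $\mathbb R^d$. There $a_x$ gives mass 1 to every ball about $x$ and mass $2^{-d}$ to each of the open orthants with vertex $x$. Such an $a_x$ gives mass 0 to every hyperplane perpendicular to a co-ordinate axis. Suppose that $\pi$ does so too, which is an extra condition beyond giving mass 0 to bounded sets. Then (a) and (b) hold, with inequalities between vectors read co-ordinatewise.

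Indeed, each such hyperplane has conditional probability 0 whatever the past, which gives (b). For (a), remove all such hyperplanes through $s_1,\dots,s_k$, and take the remaining open boxes as cells. With probability 1 each observation lies in a cell, and $a_x$ gives mass 1 to the cell containing $x$. Equation (4) and the rest of the argument are therefore unchanged.

In conclusion, on the line the two parts of Hill's theorem come from cutting in two ways. When the cuts are at the data and $\pi$ is diffuse, every piece receives half a unit of weight from each end, and we obtain the equal probabilities of $A_n$. When the cuts are fixed in advance and $\pi$ has no point masses, every observation adds a whole unit of weight to its own piece, and we obtain Pólya's urn and hence exchangeability.
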